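# A SHORT PROOF OF THE LOGARITHM-FREE CORRUPTION BOUND FOR TSALLIS-INF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tsallis-INF is a bandit algorithm with order-optimal regret for both stochastic and adversarial losses. Anonymous (2026) showed that corruption with budget $C$ adds only $O(\sqrt{CH})$ to its regret bound, where $H$ is the sum of inverse gaps. That proof uses a purpose-built potential, time-varying weights, and second-order estimates for a Lagrange multiplier. We prove the same theorem without these tools. The proof covers both loss estimators, the full conditional-gap model, and the bound on the sampling trajectory, and it gives explicit constants. We apply the ordinary self-bounding argument to an auxiliary learner that receives the same loss estimates but may put mass at most $m$ outside the reference arm. This learner feels only an $m$-fraction of the corruption, and a counting argument transfers its bound to Tsallis-INF. A separate example shows that the theorem does not extend to the full self-bounding class.

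## 1 INTRODUCTION

The best possible bandit regret grows logarithmically in the horizon $T$ for stochastic losses (Lai & Robbins, 1985) and as $\sqrt{KT}$ for adversarial losses on $K$ arms (Audibert & Bubeck, 2010). Tsallis-INF (Zimmert & Seldin, 2021) achieves both rates by follow-the-regularized-leader (FTRL) with the $1/2$-Tsallis entropy.

Between these settings lie stochastic losses that an adversary may alter within a budget $C$ (Lykouris et al., 2018). Write $\Delta_i$ for the gap between arm $i$ and the best clean arm $i^\star$, put $\log_+x=\max\{1,\log x\}$, and let

$$
\begin{gathered}
H=\sum_{i\ne i^\star}\frac1{\Delta_i},\qquad B_T=\sum_{i\ne i^\star}\frac{\log_+(\Delta_i^2T)}{\Delta_i},\\
G_T=H\log_+\frac{(K-1)T}{H^2},\qquad \Lambda=\min\{B_T,G_T\}.
\end{gathered}\tag{1}
$$

The analyses of Zimmert & Seldin (2021) and Masoudian & Seldin (2021) pay $\sqrt{CH\log(\cdot)}$ for corruption, while the equal-gap lower bound of Ito (2021a) has the term $\sqrt{CH}$. Anonymous (2026, Theorem 1) removed the logarithm by proving

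$$\mathrm{Reg}_T=O\Big(\min\big\{\sqrt{KT},\ \Lambda+\sqrt{CH}\big\}\Big).\tag{2}$$

To our knowledge, theirs is the only earlier proof of (2). Their Appendix F has a shorter argument for the special case in which the best arm never changes.

**Contributions.** We prove their full theorem from three elementary lemmas: an FTRL regret bound, its self-bounding consequence, and a comparison between two probability vectors. The first two are the familiar analysis of Tsallis-INF, carried out on a smaller domain. The whole proof is Section 4 together with Appendix A, and it invokes no result from the bandit literature. Table 1 compares the two proofs. Proposition 3, which the proof does not use, gives a negative answer to their question about the self-bounding class.

*Table 1: Ingredients of the two proofs. Lemma numbers refer to the respective paper.*

| Ingredient | Anonymous (2026) | This paper |
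|---|---|---|
| FTRL regret bound | Lemma 7 | Lemma 4 |
| Additional potential and its one-step expansion | Lemma 10 | none |
| Second-order and local estimates for the multiplier | Lemmas 6 and 9 | none |
| Control of sensitivity to corruption | weights for each arm and time (Lemma 8) | one constant cap and a count (Lemma 6) |
| Initial rounds | over $4\cdot1024^2K$, plus an initialization estimate | 15, charged one unit each |
| Final constants | unspecified | explicit |

**Why a cap helps.** Corruption enters a self-bounding argument multiplied by the probability of the arms other than $i^\star$. The usual proof bounds this probability by one. For a learner that keeps it below $m\approx\Lambda/C$, the effective budget is $O(\Lambda)$, so the corruption-free rate survives. Tsallis-INF coincides with this learner except in rounds where the cap binds, and those rounds can be counted.

## 2 SETTING AND ALGORITHM

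### 2.1 Conditional gaps and regret

The model is that of Anonymous (2026). Let $K\ge2$ and $T\ge1$, let $\mathcal P_K$ be the probability simplex, and write $\mathbb E_{t-1}$ for expectation given the history $\mathcal F_{t-1}$. In round $t$ the learner forms an $\mathcal F_{t-1}$-measurable $p_t\in\mathcal P_K$, and an adaptive environment chooses $\ell_t\in[0,1]^K$. The learner draws $I_t$ with $\Pr(I_t=i\mid\mathcal F_{t-1},\ell_t)=p_{t,i}$ and sees $\ell_t(I_t)$. Its pseudo-regret is

$$\mathrm{Reg}_T=\max_{j\in[K]}\mathbb E\sum_{t=1}^T\big[\ell_t(I_t)-\ell_t(j)\big]=\max_{j\in[K]}\mathbb E\sum_{t=1}^T\langle p_t-e_j,\ell_t\rangle .$$

Given a reference arm $i^\star$ and gaps $\Delta_i\in(0,1]$ for $i\ne i^\star$, the *conditional-gap condition* with budget $C\ge0$ is

$$\mathbb E\sum_{t=1}^Tc_t\le2C,\qquad\text{where}\quad c_t=\max_{i\ne i^\star}\big(\Delta_i-\mathbb E_{t-1}[\ell_t(i)-\ell_t(i^\star)]\big)^+ .\tag{3}$$

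It allows other arms to be better than $i^\star$ in some rounds.

### 2.2 Tsallis-INF

For $y\in\mathcal P_K$ put $\psi(y)=\sum_i\sqrt{y_i}-1$. With $a_t=\sqrt t/\kappa$ and $\widehat L_t=\sum_{n\le t}\widehat\ell_n$, the algorithm plays

$$p_t=\arg\min_{y\in\mathcal P_K}F_t(y),\qquad F_t(y)=\langle y,\widehat L_{t-1}\rangle-2a_t\psi(y),$$

and uses the unbiased estimates

$$\widehat\ell_{t,i}=b_{t,i}+\frac{\mathbf 1\{I_t=i\}}{p_{t,i}}\big(\ell_t(i)-b_{t,i}\big).$$

The importance-weighted (IW) version has $\kappa=1$ and $b_{t,i}=0$. The reduced-variance (RV) version has $\kappa=2$ and $b_{t,i}=\frac12\mathbf 1\{p_{t,i}\ge16/t\}$. The minimizer is interior, so first-order optimality says that

$$a_t/\sqrt{p_{t,i}}-\widehat L_{t-1,i}\quad\text{does not depend on }i.\tag{4}$$

## 3 MAIN RESULT AND LOWER BOUND

Define

$$s(y)=\sum_{i\ne i^\star}\sqrt{y_i},\qquad S_T=\mathbb E\sum_{t=1}^T\frac{s(p_t)}{\sqrt t}.$$

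The following is Theorem 1 of Anonymous (2026), with its constants made explicit as $M_1=33$ and $M_2=312$.

**Theorem 1 (Logarithm-free corruption bound).** *Under (3), both versions of Tsallis-INF satisfy*

$$S_T\le33\Lambda+23\sqrt{CH},\qquad \mathrm{Reg}_T\le\min\big\{29\sqrt{KT},\ 312\Lambda+207\sqrt{CH}\big\}.$$

**Corollary 2 (Corrupted stochastic losses).** *Let $\ell_t^0\in[0,1]^K$ be i.i.d. and independent of the past, with unique best arm $i^\star$ and gaps $\Delta_i$. Suppose an adversary replaces $\ell^0_t$ by $\ell_t$ before $I_t$ is drawn, and $\mathbb E\sum_t\|\ell_t-\ell_t^0\|_\infty\le C$. Then the bounds of Theorem 1 hold.*

*Proof.* We have $c_t\le2\,\mathbb E_{t-1}\|\ell_t-\ell_t^0\|_\infty$, which gives (3). □

### 3.1 Lower bound for the self-bounding class

Condition (3) implies the self-bounding constraint of Zimmert & Seldin (2021),

$$\mathrm{Reg}_T\ge\mathbb E\sum_{t=1}^T\sum_{i\ne i^\star}\Delta_ip_{t,i}-2C.\tag{5}$$

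Anonymous (2026) asks whether (5) alone implies (2). Appendix B shows that it does not.

**Proposition 3 (Self-bounding is not sufficient).** *Fix either version of Tsallis-INF and any $M>0$. There are $T$, $C$, and a two-armed environment that satisfies (5) with reference gap $1/4$ for every learner, on which Tsallis-INF has $\mathrm{Reg}_T>M(\Lambda+\sqrt{CH})$.*

## 4 HOW A CAPPED LEARNER REMOVES THE CORRUPTION LOGARITHM

We use the following elementary facts, where $y\in\mathcal P_K$ and $A$ is a finite set of positive integers:

$$\psi(y)\le s(y)\le\sqrt{K-1},\qquad \sum_{t\in A}t^{-1/2}\le2\sqrt{|A|},\qquad \Lambda\ge H\ge K-1\ge1.\tag{6}$$

### 4.1 The capped learner

Fix a cap $m\in(0,1]$. Put $\beta=(1-m)e_{i^\star}$ and $\mathcal X=\{y\in\mathcal P_K:y\ge\beta\}$. This is the set of distributions with mass at most $m$ outside $i^\star$. For all $i\in[K]$ define

$$w_{t,i}=\frac1{p_{t,i}^{-1/2}+\lambda_t},\qquad x_{t,i}=\max\{w_{t,i}^2,\beta_i\},\tag{7}$$

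where $\lambda_t\ge0$ is the smallest number for which $\sum_{i\ne i^\star}w_{t,i}^2\le m$. There are two cases.

- If $\lambda_t=0$, then $x_t=p_t$.
- If $\lambda_t>0$, we say that the cap *binds*. Then $\sum_{i\ne i^\star}x_{t,i}=m$. Also $w_{t,i^\star}^2\le p_{t,i^\star}<1-m$, so $x_{t,i^\star}=1-m$.

In both cases $x_t\in\mathcal X$, and $x_t$ is $\mathcal F_{t-1}$-measurable. It is never played. Set

$$\bar S=\mathbb E\sum_{t=1}^T\frac{s(x_t)}{\sqrt t},\qquad X=\mathbb E\sum_{t=1}^T\sum_{i\ne i^\star}\Delta_ix_{t,i}.$$

**Lemma 4 (Regret of the capped learner).** *In any environment, for every vertex $e_j\in\mathcal X$,*

$$\mathbb E\sum_{t=1}^T\langle x_t-e_j,\ell_t\rangle\le9\bar S+15.$$

*In particular, taking $m=1$ gives $\mathrm{Reg}_T\le9S_T+15$.*

The proof, in Appendix A, checks that $x_t$ minimizes $F_t$ over $\mathcal X$ and then performs the usual FTRL calculation. The estimates are built for $p_t$, but their variance is harmless for $x_t$ because $w_{t,i}^2\le p_{t,i}$.

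### 4.2 Self-bounding with a smaller budget

**Lemma 5 (Self-bounding under the cap).** *Under (3),*

$$\bar S\le2H+\sqrt{2\Lambda X}\qquad\text{and}\qquad X\le228\Lambda+4mC.$$

*Proof.* Split the terms $\sqrt{x_{t,i}/t}$ of $\bar S$ at thresholds $\tau_i\ge1$. Since $\sum_{\tau_i<t\le T}1/t\le2\log_+(T/\tau_i)$, Cauchy–Schwarz bounds the contribution of the terms with $t>\tau_i$ by

$$\Big(2X\sum_{i\ne i^\star}\frac{\log_+(T/\tau_i)}{\Delta_i}\Big)^{1/2}.$$

For $\tau_i=\Delta_i^{-2}$ this equals $\sqrt{2B_TX}$, and the remaining terms total at most $\sum_{i\ne i^\star}2\sqrt{\tau_i}=2H$. For the common threshold $\tau_i=\tau=H^2/(K-1)$ it equals $\sqrt{2G_TX}$, and by (6) the remaining terms total at most $2\sqrt{(K-1)\tau}=2H$. This proves the first inequality.

Because $x_t$ has mass at most $m$ outside $i^\star$,

$$\mathbb E_{t-1}\langle x_t-e_{i^\star},\ell_t\rangle\ge\sum_{i\ne i^\star}(\Delta_i-c_t)x_{t,i}\ge\sum_{i\ne i^\star}\Delta_ix_{t,i}-mc_t.$$

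Sum over $t$, then apply (3), Lemma 4 with $j=i^\star$, and the first inequality:

$$X-2mC\le18H+15+\sqrt{162\Lambda X}\le33\Lambda+81\Lambda+X/2.$$

Rearranging proves the second inequality. □

### 4.3 Counting the rounds in which the cap binds

Suppose for a moment that all gaps equal $\Delta$. Each binding round adds $m\Delta$ to the sum defining $X$, so there are at most $X/(m\Delta)$ such rounds in expectation. By (6), they contribute at most $2\sqrt{HX/m}$ to $S_T$. The same order holds for arbitrary gaps.

**Lemma 6 (Removing the cap).** $S_T\le\bar S+8\sqrt{HX/m}$.

*Proof.* By (7), $\sqrt{p_{t,i}}-w_{t,i}=\lambda_tw_{t,i}\sqrt{p_{t,i}}$. Summing over $i\ne i^\star$ and using Cauchy–Schwarz gives

$$s(p_t)-s(x_t)\le\lambda_t\sqrt m.\tag{8}$$

Let $d_t=m^{-1}\sum_{i\ne i^\star}\Delta_ix_{t,i}>0$ and $N(h)=|\{i\ne i^\star:\Delta_i\le h\}|$. Let $h_t$ be the integer power of two in $[2d_t,4d_t)$.

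In a binding round the nonreference arms have total mass $m$ and mean gap $d_t$. By Markov's inequality, those with $\Delta_i\le h_t$ have mass at least $m/2$. By (7), each of them has mass at most $\lambda_t^{-2}$. Hence

$$\lambda_t^2m\le2N(h_t).\tag{9}$$

For $h\in2^{\mathbb Z}$, let $n_h$ be the number of binding rounds with $h_t=h$. Then

$$\sum_h\frac{N(h)}h=\sum_{i\ne i^\star}\sum_{h\ge\Delta_i}\frac1h\le2H,\qquad \sum_hhn_h\le4\sum_{t=1}^Td_t.$$

Combining (8), (9), (6), and Cauchy–Schwarz gives, on every sample path,

$$\sum_{t=1}^T\frac{s(p_t)-s(x_t)}{\sqrt t}\le\sum_h\sqrt{8N(h)n_h}\le\Big(8\sum_h\frac{N(h)}h\Big)^{1/2}\Big(\sum_hhn_h\Big)^{1/2}\le8\Big(H\sum_{t=1}^Td_t\Big)^{1/2}.$$

Take expectations, using Jensen's inequality and $\mathbb E\sum_td_t=X/m$. □

### 4.4 Choice of the cap and completion of the main theorem

*Proof of Theorem 1.* Take $m=1$ if $C\le57\Lambda$, and $m=57\Lambda/C$ otherwise. In both cases Lemma 5 gives

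$$X\le456\Lambda,\qquad \bar S\le(2+\sqrt{912})\Lambda\le33\Lambda.$$

In the first case $S_T=\bar S$. In the second case $X/m\le8C$, so Lemma 6 gives $S_T\le33\Lambda+23\sqrt{CH}$.

Lemma 4, applied with cap $1$, gives $\mathrm{Reg}_T\le9S_T+15$. Inserting the bound just proved yields $312\Lambda+207\sqrt{CH}$. Inserting $S_T\le2\sqrt{KT}$, which follows from (6), yields $18\sqrt{KT}+15\le29\sqrt{KT}$. □

## 5 DISCUSSION

The logarithm in a self-bounding proof comes from the harmonic sum in Lemma 5. With the cap in place, that sum meets a budget of only $mC=O(\Lambda)$. The full budget $C$ reappears through Lemma 6, which has no harmonic sum. Condition (3) is used once, to obtain a self-bounding inequality for the unplayed sequence $x_t$. Constraint (5) concerns only the played sequence, and Proposition 3 shows that this difference matters.

**Limitations.** The scope is that of the original theorem: positive reference gaps, exact minimizers, and expected pseudo-regret on the observed losses. The constants are explicit but not tuned.

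**Open problems.** Capping makes sense for FTRL in other problems, such as semi-bandits and feedback graphs. Our proof relies on the closed form (7), and we do not know which other regularizers admit a comparison like Lemma 6.

## AI USE STATEMENT

An AI system developed the proofs and wrote this paper.

## REPRODUCIBILITY STATEMENT

Section 4 and Appendix A contain the complete proof of Theorem 1. Appendix B proves Proposition 3 from one classical theorem, which is stated there. There are no experiments.

## REFERENCES

Anonymous. Logarithm-free corruption bounds for Tsallis-INF. Manuscript under review at ICLR 2027, 2026.

Jean-Yves Audibert and Sébastien Bubeck. Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research*, 11:2785–2836, 2010.

Shinji Ito. On optimal robustness to adversarial corruption in online decision problems. In *Advances in Neural Information Processing Systems*, volume 34, 2021a.

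Shinji Ito. Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. In *Conference on Learning Theory*, 2021b.

Tiancheng Jin, Junyan Liu, and Haipeng Luo. Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. In *Advances in Neural Information Processing Systems*, volume 36, 2023.

T. L. Lai and Herbert Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

Wei-Cheng Lee and Francesco Orabona. A best-of-both-worlds proof for Tsallis-INF without Fenchel conjugates. arXiv:2511.11211, 2025.

Thodoris Lykouris, Vahab Mirrokni, and Renato Paes Leme. Stochastic bandits robust to adversarial corruptions. In *ACM Symposium on Theory of Computing*, 2018.

Saeed Masoudian and Yevgeny Seldin. Improved analysis of the Tsallis-INF algorithm in stochastically constrained adversarial bandits and stochastic bandits with adversarial corruptions. In *Conference on Learning Theory*, 2021.

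Chen-Yu Wei and Haipeng Luo. More adaptive algorithms for adversarial bandits. In *Conference on Learning Theory*, 2018.

Jingxin Zhan, Yuze Han, and Zhihua Zhang. Last-iterate analyses of FTRL with the 1/2-Tsallis entropy in stochastic bandits. arXiv:2510.22819, revised 2026.

Julian Zimmert and Yevgeny Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22(28):1–49, 2021.

## A PROOF OF LEMMA 4

We construct random variables $r_t\ge0$ such that

$$F_t(x_t)+\langle x_t,\widehat\ell_t\rangle-r_t\le F_t(y)+\langle y,\widehat\ell_t\rangle\quad\text{for all }y\in\mathcal X,\tag{10}$$

$$\mathbb E_{t-1}r_t\le\mathbf 1\{t<16\}+4s(x_t)/a_t,\tag{11}$$

and then telescope. Until the last step, we fix $t$ and drop it from the notation.

**The capped vector is an FTRL iterate.** Put $u_i=a/w_i=a/\sqrt{p_i}+a\lambda$. By (4), on the simplex $F(y)$ equals $\sum_i(u_iy_i-2a\sqrt{y_i})$ plus a constant. For $z>0$ let

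$$\phi_i(z)=\min_{\eta\ge\beta_i}\{z\eta-2a\sqrt\eta\}.$$

The minimizer is $\max\{a^2/z^2,\beta_i\}$, and this is also $\phi_i'(z)$. At $z=u_i$ it equals $x_i$. Thus $x$ minimizes each summand separately, so it minimizes $F$ over $\mathcal X$.

**Rounds $t<16$.** Here $b=0$ in both versions, so $\widehat\ell\ge0$. Then (10) holds with $r=\langle x,\widehat\ell\rangle$, whose conditional mean is at most one.

**Rounds $t\ge16$.** Shift the estimate by the observed loss:

$$v_i=\widehat\ell_i-\ell(I)=\begin{cases}b_i-\ell(I),&i\ne I,\\ (\ell(i)-b_i)(1-p_i)/p_i,&i=I.\end{cases}$$

It follows that

$$\mathbb E_{t-1}v_i^2\le(1-p_i)+\frac{(1-p_i)^2}{p_i}=\frac{1-p_i}{p_i}.\tag{12}$$

We also have $v_i\ge-u_i/2$. For $i\ne I$ this holds because $v_i\ge-1$ and $u_i\ge a\ge2$. For $i=I$, a negative value requires the RV version and $p_i\ge16/t$. In that case $p_i^{-1/2}\le a/2$, so $v_i\ge-1/(2p_i)\ge-u_i/4$.

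The function $\phi_i(z)+a^2/z$ is convex, since its derivative $(\beta_i-a^2/z^2)^+$ is nondecreasing. Its tangent inequality at $u_i$ rearranges to

$$\phi_i(u_i+v_i)\ge\phi_i(u_i)+v_ix_i-\frac{a^2v_i^2}{u_i^2(u_i+v_i)}\ge\phi_i(u_i)+v_ix_i-\frac{2w_i^3v_i^2}{a}.$$

For $y\in\mathcal X$, the left side is at most $(u_i+v_i)y_i-2a\sqrt{y_i}$. Sum over $i$ and use $\langle x-y,v\rangle=\langle x-y,\widehat\ell\rangle$. This gives (10) with $r=\frac2a\sum_iw_i^3v_i^2$. By (12) and $w_i^2\le p_i$,

$$\mathbb E_{t-1}r\le\frac2a\sum_{i=1}^Kw_i(1-p_i).$$

The terms with $i\ne i^\star$ sum to at most $s(x)$. For the remaining term, (7) gives $p_i/(1+\lambda)\le w_i\le1/(1+\lambda)$ for every $i$, so

$$w_{i^\star}(1-p_{i^\star})\le\sum_{i\ne i^\star}\frac{p_i}{1+\lambda}\le s(x).$$

This proves (11).

**Summation.** For $t<T$ take $y=x_{t+1}$ in (10). The right side becomes $F_{t+1}(x_{t+1})+2(a_{t+1}-a_t)\psi(x_{t+1})$. For $t=T$ take $y=e_j$, and the right side becomes $\widehat L_{T,j}$. Since $F_1(x_1)=-2a_1\psi(x_1)$ and $a_0=0$, summing gives

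$$\sum_{t=1}^T\langle x_t-e_j,\widehat\ell_t\rangle\le\sum_{t=1}^T\big[r_t+2(a_t-a_{t-1})\psi(x_t)\big].$$

All terms are integrable, by (11) and $\mathbb E_{t-1}|\widehat\ell_{t,i}|\le3/2$. Take expectations, using unbiasedness on the left. On the right use (11), $\psi\le s$, and $a_t-a_{t-1}\le1/(\kappa\sqrt t)$. The resulting bound is $(4\kappa+2/\kappa)\bar S+15\le9\bar S+15$. □

## B A LOWER-BOUND CONSTRUCTION FOR THE SELF-BOUNDING CLASS

We use Theorem 2 of Lai & Robbins (1985) for two Bernoulli arms. Suppose a policy has regret $o(T^\alpha)$ for every $\alpha>0$ on every such instance. Then, for loss means $0<\mu_1<\mu_2<1$ and any $\theta<1$, its number $N_2$ of pulls of arm 2 in $T$ rounds satisfies

$$\Pr\big(N_2\ge\theta\log T/\mathrm{kl}(\mu_2,\mu_1)\big)\to1\qquad(T\to\infty).\tag{13}$$

Tsallis-INF is such a policy, by Theorem 1 with $C=0$.

*Proof of Proposition 3.* Take $i^\star=1$ and $\Delta_2=1/4$. Fix $\varepsilon\in(0,1/4)$ and let $n=\lfloor\log T/(8\varepsilon^2)\rfloor$. All losses are fresh Bernoulli draws. Arm 1 has mean $1/2$. Arm 2 has mean $1/2+\varepsilon$ until it has been pulled $n$ times, and mean $3/4$ afterwards. For every learner,

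$$\mathrm{Reg}_T=\mathbb E\big[\varepsilon\min\{N_2,n\}+\tfrac14(N_2-n)^+\big]\ge\tfrac14\mathbb EN_2-\tfrac n4.$$

So (5) holds with $C=n/8$, and $\Lambda+\sqrt{CH}=(4+o(1))\log T$ as $T\to\infty$.

Up to the $n$th pull of arm 2, this environment agrees with the i.i.d. instance with means $(1/2,1/2+\varepsilon)$. The event $\{N_2\ge n\}$ therefore has the same probability in both. For Tsallis-INF this probability tends to one, by (13) with $\theta=1/2$ and $\mathrm{kl}(1/2+\varepsilon,1/2)\le4\varepsilon^2$. Hence $\mathrm{Reg}_T\ge(1-o(1))\varepsilon n$, and

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{\Lambda+\sqrt{CH}}\ge\frac1{32\varepsilon}.$$

Choose $\varepsilon<1/(32M)$ and then $T$ large. □

## C RELATED WORK

### C.1 The logarithm-free bound

Theorem 1, Corollary 2, the model (3), and the plan of bounding $S_T$ first are due to Anonymous (2026). Two ideas in our proof also have counterparts there. Their potential is designed to have small sensitivity to $c_t$, which is the purpose of our cap. Their Lemma 11 is the counting inequality $\sum_t\sqrt{N(z_t)/t}\le2\sqrt{H\sum_tz_t}$, and the last step of our Lemma 6 reproves it by dyadic grouping, with a larger constant. They apply it to the shortfalls $c_t$, in an argument that needs nonnegative conditional gaps. We apply it to the mean gap of the capped learner, which needs no sign condition. The capped learner and the comparison (8)–(9) are the new ingredients.

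### C.2 Self-bounding analysis

Lemma 5 follows the self-bounding method of Wei & Luo (2018) and Zimmert & Seldin (2021). The rate $G_T$ comes from Masoudian & Seldin (2021). The stability and penalty decomposition and the loss shift in Appendix A follow Zimmert & Seldin (2021), whose IW analysis was streamlined by Lee & Orabona (2025). Proposition 3 adapts the gap-shrinking construction of Ito (2021a), who also suggested that consistency in the sense of Lai and Robbins should give a stronger lower bound.

### C.3 Other analyses of Tsallis-INF

Restricting the domain of FTRL is a standard device. Ito (2021b) and Jin et al. (2023) decompose FTRL regret over subsets of the arms in order to handle several optimal arms. Zhan et al. (2026) use Lyapunov functions to bound individual iterates in uncorrupted stochastic bandits. These works do not give the logarithm-free corruption term.
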